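# How Much Overconfidence Can a Fixed Budget Absorb?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker repeatedly buys advice, sees outcomes only when he invests, and may never lose more than a fixed budget. Gradwohl and Salant (2011) show that he can approximate the first-best payoff if the advisor's overestimate of the value of his advice is small in every period. We ask how much overconfidence can be tolerated in total, when it may be concentrated in any periods. Suppose that a truthful advisor's cumulative overconfidence up to period $t$ is at most a known function $f(t)$, where $f$ is nondecreasing and $f(t)/t$ is nonincreasing. We prove that a fixed budget suffices if and only if $f(t)=O(t/\ln\ln t)$.

Below this rate, one budget suffices for all $f$. At the rate $ct/\ln\ln t$, the least budget grows exponentially in $c$, and we determine the exponent exactly. Randomization is essential: no deterministic strategy tolerates an unbounded $f$.

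## 1 Introduction

A decision maker (DM) pays an advisor for recommendations on how to bet. He wants to earn nearly the full value of good advice, and he wants his losses to stay within a fixed budget whatever the advice turns out to be. The advisor is usually right about what his advice is worth, but not always. How often may he be wrong before the DM's two goals become incompatible?

Gradwohl and Salant (2011), henceforth GS, show that the goals are compatible when the advisor is *conservative*: in no period does he overestimate the value of his advice by more than a small amount. They also show that the goals are incompatible when he may be wrong for an arbitrarily long initial stretch. Many advisors fall under neither result.

**Example 1.1** The state in each period is H or L, and it changes at most $\sqrt t$ times in the first $t$ periods. The advisor is sure that today's state will equal yesterday's. A correct bet wins \$1 and an incorrect bet loses \$1.

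At every change of state the advisor values a bet at \$1 when it is worth $-\$1$, so he is far from conservative. Yet his overestimates add up to only about $2\sqrt t$ by period $t$. ◊

We call an advisor *$f$-conservative* if his overestimates up to each period $t$ add up to at most $f(t)$. Two guesses about the right condition on $f$ suggest themselves. Since the budget is bounded, perhaps $f$ must be bounded. Since the DM only wants to approximate an average payoff, perhaps $f(t)=o(t)$ is enough. Both guesses are wrong, and the following informal example indicates why.

**Example 1.2** The advisor is silent most of the time. Occasionally he starts a *campaign*, in which he claims in every period to have a valuable bet. A campaign that starts around period $t$ has a total claimed value slightly above $\gamma t$, where $\gamma$ is the average loss that the DM will accept. There is room for about $\ln t$ such campaigns by period $t$.

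The DM cannot try every campaign at its outset, because every one may open with bad advice. His probability of trying must typically start at about $1/\ln t$ or less. By the end of the campaign it must be substantial, because all of the advice may be good.

Divide the campaign into $\gamma t/f(t)$ stretches, any one of which may be bad. If the probability of trying is multiplied by $\rho$ during some stretch, then an advisor who is wrong exactly there causes about $\rho$ failed attempts for each successful one. A budget of order $\rho$ therefore requires $\rho^{\gamma t/f(t)}\gtrsim\ln t$, that is, $f(t)\lesssim \gamma t\ln\rho/\ln\ln t$. ◊

We prove that this is the true threshold. Suppose the DM knows $f$, where $f$ is nondecreasing and $f(t)/t$ is nonincreasing, and let
$$c=\limsup_{t\to\infty}\frac{f(t)\ln\ln t}{t}.$$
Let $w$ be the largest per-period gain net of fees. Fix an accuracy $\gamma\in(0,w)$ and a failure probability $\delta\in(0,1)$. For truthful $f$-conservative advisors, the following hold.

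(1) If $c=\infty$, no fixed budget allows the DM to approximate the first-best payoff.

(2) If $c<\infty$, some fixed budget does. As $c$ grows, the least such budget is
$$\exp\left(\frac{c}{w\ln\frac{w}{w-\gamma}}+O(\ln c)\right).$$

(3) If $c=0$, a budget that does not depend on $f$ suffices. For small $\gamma$ and $\delta$ it is $O(\gamma^{-1}\ln(1/\delta))$, which is of smaller order than the budget that GS use for an advisor who is never overconfident.

Thus overconfidence of order $t/\ln t$ can be absorbed with a small budget, while overconfidence of order $t/\sqrt{\ln\ln t}$ cannot be absorbed with any budget.

The strategy that achieves (2) and (3) is belief-free and uses the compensation scheme of GS. It tries the advisor at random times, with a probability that rises with the total value he has claimed. It respects the budget against every advisor. An advisor who misreports and thereby raises his fees above his truthful guarantee also raises the DM's guarantee.

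Section 2 describes the model, and Section 3 contains the results. Section 4 treats deterministic strategies, advisors who learn on the job, and other extensions. The main step of the possibility proof is in the appendix.

### 1.1 Related literature

The model, the benchmark and the budget constraint are those of GS. Their paper belongs to a literature on contracting with experts of unknown quality, which includes Olszewski and Pęski (2011) and Chassang (2013). The possibility theorem of GS restricts overconfidence period by period. Their impossibility theorem uses advisors whose errors obey no common sublinear bound. We locate the boundary between the two.

In online learning, the budget corresponds to bounded regret relative to a safe action. When all outcomes are observed, this is compatible with small regret relative to the best action, in expectation (Even-Dar et al. 2008; Kapralov and Panigrahy 2011). With bandit feedback it is not (Lattimore 2015). Müller et al. (2025) restore compatibility when the safe strategy puts positive probability on every action, which staying out does not. Wu et al. (2016) impose a constraint in every period, but one that loosens linearly with time. Riou, Honda and Sugiyama (2022) study ruin with a fixed budget when rewards are stationary.

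Cumulative overconfidence resembles the corruption level in the bandit model of Lykouris, Mirrokni and Paes Leme (2018) and Gupta, Koren and Talwar (2019). That work bounds regret in terms of corruption, and it places no fixed floor on the learner's payoff. We know of no earlier result on how fast errors may accumulate under such a floor.

Three ingredients of our strategy have precedents. Random sampling is used to dilute corruption by Lykouris et al. A probability of acting that grows exponentially with a running count appears in Awerbuch et al. (1996), where the count is of observed dividends rather than unverified claims. Our trials are cycles of the cumulative-sum test of Page (1954), and we count their good starting points by the type of argument used for the cycle lemma of Dvoretzky and Motzkin (1947).

## 2 Model

**Nature and the advisor.** In each period $t$, Nature draws a state $r_t$ from a finite set $R$ according to a distribution $\mathbf N_t=\mathbf N_t(r^{t-1})$, where $r^{t-1}=(r_1,\dots,r_{t-1})$. The advisor believes that the distribution is $\mathbf A_t=\mathbf A_t(r^{t-1})$. Neither process depends on the DM's actions.

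**Bets.** There is a finite set $Z$ of bets, with payoffs $u(z,r)\in[-a,b]$, where $b=\max u>0$. Staying out pays $0$. We write $u(z,\pi)$ for the expected payoff of $z$ under a distribution $\pi$. Betting is not profitable regardless of information: there is a distribution $\pi_0$ with $u(z,\pi_0)\le0$ for all $z$.

**Interaction.** In period $t$ the advisor reports a value $v_t\in[-a,b]$ and a bet $z_t$. He is *truthful* if $z_t$ maximizes $u(\cdot,\mathbf A_t)$, with a fixed tie-breaking rule, and $v_t$ is the maximum. The DM either buys the advice ($d_t=1$) or stays out ($d_t=0$). If he buys, he pays $\alpha v_t^+$, places the bet and observes $r_t$. Here $\alpha\in(0,1)$ is fixed and $x^+=\max\{x,0\}$. If he stays out, he does not observe $r_t$.

**Strategies.** The DM's decision may depend on the reports up to and including period $t$, on the states he has observed, and on private randomization that is independent of Nature. A strategic advisor may condition his reports on past states, reports and purchases.

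**Payoffs.** The realized and claimed net values of the advice are
$$X_t=u(z_t,r_t)-\alpha v_t^+,\qquad w_t=(1-\alpha)v_t .$$
The payoffs up to period $t$ are $p^{DM,t}=\sum_{j\le t}d_jX_j$ and $p^{A,t}=\sum_{j\le t}d_j\alpha v_j^+$. The largest claimed net value is $w=(1-\alpha)b$. The DM loses at most $\ell=a+\alpha b$ in one period.

## 3 Analysis

The first three definitions are taken from GS.

**First-best payoff.** With $v_j$ denoting the truthful report,
$$\mathrm{FB}_t=\sum_{j\le t}\Big(\min\big\{\max_z u(z,\mathbf N_j),\,v_j\big\}-\alpha v_j^+\Big)^+ .$$
In particular, $\mathrm{FB}_t\le\sum_{j\le t}w_j^+$ for a truthful advisor.

**Approximation.** A strategy achieves a $(\gamma,\delta)$-approximation against a class of advisors if there is a constant $C$ such that, for every Nature, every advisor in the class and every $t$,
$$\Pr\left[p^{DM,t}>\mathrm{FB}_t-\max\{C,\gamma t\}\right]>1-\delta .$$
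We assume throughout that $\delta\in(0,1)$ and $\gamma\in(0,w)$. For $\gamma>w$, staying out achieves the approximation.

**Budget.** A strategy uses a realized budget of $m\ge0$ if $p^{DM,t}\ge-m$ for every $t$, every strategy of the advisor, and every realization of the states and of the DM's randomization.

**Overconfidence.** Let $\mu_t=u(z_t,\mathbf N_t)$ be the true value of the recommended bet. The advisor's overconfidence in period $t$ is $\omega_t=(v_t-\mu_t)^+$ if $v_t>0$. It is $\omega_t=0$ otherwise, since he then does not claim that betting is profitable.

An *allowance* is a nondecreasing function $f:\{1,2,\dots\}\to[0,\infty)$ for which $f(t)/t$ is nonincreasing. Every nonnegative concave function on $[0,\infty)$ defines one. A truthful advisor is *$f$-conservative* if, almost surely,
$$\sum_{j\le t}\omega_j\le f(t)\quad\text{for all }t. \tag{1}$$

Our results depend on $f$ through the number
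$$\lambda=\frac{c}{\Gamma(\gamma)},\qquad\text{where}\quad c=\limsup_{t\to\infty}\frac{f(t)\ln\ln t}{t},\quad \Gamma(x)=w\ln\frac{w}{w-x}.$$
Note that $\Gamma(x)\ge x$ on $[0,w)$, and that $\Gamma(x)/x\to1$ as $x\to0$.

### 3.1 Possibility results

**Theorem 3.1** *Let $f$ be an allowance with $c<\infty$. There are a randomized strategy $D$ and a constant $C$ with the following properties.*

- *$D$ uses a realized budget of at most*
$$B\,\frac{(1+\lambda)^2e^{\lambda}\ln(4/\delta)}{\gamma(w-\gamma)},$$
*where $B$ depends only on $a$, $b$ and $\alpha$.*
- *For every Nature and every truthful advisor, the probability that (1) holds and yet $p^{DM,t}\le\mathrm{FB}_t-\max\{C,\gamma t\}$ for some $t$ is less than $\delta$.*

*In particular, $D$ achieves a $(\gamma,\delta)$-approximation against truthful $f$-conservative advisors.*

To define $D$, set
$$\eta=\frac1{4(1+\lambda)},\qquad \beta=\frac{\eta\gamma(w-\gamma)}{5w},\qquad \gamma_0=\gamma-5\beta,$$
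$$K=\frac{3be^{\lambda+3}}{2\eta\beta},\qquad L=\ln\frac4\delta,\qquad m=(8KL+1)\ell,$$
and
$$\phi(x)=-1-2\eta+(1+3\eta)\frac{\Gamma(\min\{x,\gamma_0\})}{\Gamma(\gamma_0)}.$$
The function $\phi$ rises from $-1-2\eta$ at $x=0$ to $\eta$ at $x=\gamma_0$. Let $T$ be a large integer that depends only on $f,\gamma,\delta,a,b$ and $\alpha$.

Call period $t$ an *offer* if $t\ge T$ and $w_t\ge\beta$. Let $S_t$ be the sum of $w_j$ over the offers $j\le t$. For an offer $t$, let $Y_t=X_t-\eta w_t$.

**DM's strategy.**

- At each offer $t$, an *alarm* rings with probability
$$q_t=\frac{(\ln t)^{\phi(S_t/t)}}{t},$$
using fresh randomness.
- If an alarm rings and no *trial* is in progress, a trial starts in that period.
- During a trial the DM buys every offer. The trial ends as soon as the sum of $Y_j$ over its purchases is negative. Outside trials he stays out.
- The DM quits for good after any period $t$ in which $p^{DM,t}<-m+\ell$ or $\sum_{j\le t}d_j(w_j-X_j)>\beta t$.

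The first quitting rule ensures that $D$ uses a realized budget of $m$. This $m$ satisfies the bound in the theorem.

Let $P_t=\sum_{j\le t}d_jw_j$ be the claimed value of the advice bought. Since $w_j-X_j\le a+b$ at every offer, the second quitting rule ensures that, whatever the advisor does,
$$p^{DM,t}\ge P_t-\beta t-(a+b)\quad\text{for all }t. \tag{2}$$

The difficulty is to show that the DM is unlikely to quit, and that he buys enough. The following lemma, proved in the appendix, does both.

**Lemma 3.2** *Suppose the DM follows $D$ without its quitting rules, and the advisor is truthful. If $T$ is large enough, then with probability greater than $1-\delta$, either (1) fails or the following hold for all $t$:*

*(a) $p^{DM,t}\ge-8KL\ell$;*

*(b) $\sum_{j\le t}d_j(w_j-X_j)\le\beta t$;*

*(c) $S_t-P_t\le(\gamma-3\beta)t$.*

When (a) and (b) hold, neither quitting rule is triggered, so (c) holds under $D$ itself. Periods that are not offers contribute at most $wT+\beta t$ to $\sum_{j\le t}w_j^+$. Hence (c) gives
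$$P_t\ge\mathrm{FB}_t-wT-(\gamma-2\beta)t. \tag{3}$$

Let $C_0=wT+a+b$ and $C=\gamma C_0/\beta+1$. Distinguishing the cases $\beta t>C_0$ and $\beta t\le C_0$, we see that $(\gamma-\beta)t+C_0<\max\{C,\gamma t\}$. Together with (2) and (3), this proves Theorem 3.1.

The same inequalities cover strategic advisors. Under $D$ we have $p^{A,t}=\frac{\alpha}{1-\alpha}P_t$. By (3), truthful reporting earns an $f$-conservative advisor at least
$$V_t=\frac\alpha{1-\alpha}\big(\mathrm{FB}_t-wT-(\gamma-2\beta)t\big)$$
for all $t$, with probability greater than $1-\delta$. Inequality (2) holds for any reports, and so we obtain the counterpart of Theorem 3.2 of GS.

**Theorem 3.3** *Suppose the DM uses $D$ and the advisor uses any strategy. For every $t$ and $x$, on the event that $p^{A,t}\ge V_t+x$,*
$$p^{DM,t}>\mathrm{FB}_t+\frac{(1-\alpha)x}{\alpha}-\max\{C,\gamma t\}.$$

### 3.2 Impossibility result

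We now turn Example 1.2 into a proof. Suppose $c\in(0,\infty]$, and fix any strategy $D'$, possibly randomized, that uses a realized budget of $m$. Fix also $\varepsilon>0$, $\sigma\in(0,\alpha b]$ and $\rho>1$ with
$$\ln\rho<\frac{\lambda w}{w+\sigma}. \tag{4}$$

**Three kinds of periods.** Let $r^*$ be a state in which some bet pays $b$. Let $z^*$ be the bet recommended by a truthful advisor who is sure of $r^*$. States will be independent across periods, and each period will be of one of three kinds, fixed in advance.

- *Idle:* $\mathbf N_t=\mathbf A_t=\pi_0$. There is no overconfidence, and a purchase has expected net payoff at most $0$.
- *Genuine:* $\mathbf N_t$ and $\mathbf A_t$ both put probability one on $r^*$. The report is $(b,z^*)$, there is no overconfidence, and the period adds $w$ to the first-best payoff.
- *False:* $\mathbf A_t$ puts probability one on $r^*$, while $\mathbf N_t$ is the mixture of $r^*$ and $\pi_0$ for which $u(z^*,\mathbf N_t)=\alpha b-\sigma$. The report is again $(b,z^*)$. Overconfidence is $w+\sigma$, and a purchase has expected net payoff $-\sigma$.

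Let $\tau\le\infty$ be the first genuine period in which the DM buys. The process $p^{DM,\min\{t,\tau-1\}}$ changes only in idle and false periods. It is therefore a supermartingale, and it is bounded below by $-m$. Hence it converges almost surely, and
$$E[\text{number of purchases in false periods before }\tau]\le m/\sigma. \tag{5}$$

**The schedule of campaigns.** By (4), we can choose $\gamma_1\in(\gamma,w)$ and $0<c_0<c_1<c$ such that
$$\kappa=\frac{(w+\sigma)\Gamma(\gamma_1)\ln\rho}{wc_0}<1 .$$
Let $\Lambda=w/(w-\gamma_1)$ and $\chi=(c_1/c_0-1)/2$. Choose an integer $\nu\ge2\Lambda$ with $2\Lambda/(\nu-1)\le\chi$.

There are arbitrarily large integers $H$ with $f(H)\ge c_1H/\ln\ln H$. For such an $H$, monotonicity of $f(t)/t$ gives
$$f(t)\ge\frac{c_1t}{\ln\ln H}\quad\text{for all }t\le H. \tag{6}$$
Put $h=c_0/((w+\sigma)\ln\ln H)$. Select an infinite increasing sequence of such horizons $H$, each so large that
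$$h\le1,\qquad h\sqrt H\ge2,\qquad H'\le\sqrt H,\qquad H'\le\chi h\sqrt H,$$
where $H'$ is the preceding horizon ($0$ for the first).

Each horizon defines a *stage*. The stage has one campaign for each power $s_0$ of $\nu$ in $[\sqrt H,H/\nu]$. Given $s_0$, let $s_{i+1}=s_i+\lfloor hs_i\rfloor$, and let $n$ be the first index with $s_n\ge\Lambda s_0$. The campaign consists of the periods $(s_0,s_n]$, and its stretches are the intervals $(s_{i-1},s_i]$. Campaigns are disjoint, because $s_n\le2\Lambda s_0\le\nu s_0$. All periods outside campaigns are idle.

A stage has at least $\ln H/(2\ln\nu)-2$ campaigns. Since $s_{i+1}/s_i\ge1+h-H^{-1/2}$, each has $n\le(1+o(1))\ln\Lambda/h$ stretches as $H\to\infty$. As $\ln\Lambda=\Gamma(\gamma_1)/w$, this gives, uniformly over the stage,
$$\rho^n\le(\ln H)^{\kappa+o(1)}. \tag{7}$$

**Labeling a campaign.** We label the campaigns in order. Suppose the kinds of all periods up to $s_0$ are fixed. Let $G_i$ be the probability that $\tau>s_0$ and that the DM buys in some period of $(s_0,s_i]$, when the report is $(b,z^*)$ throughout that interval. The DM sees no state of the campaign before his first purchase in it. So $G_i$ does not depend on which of these periods are genuine and which are false. We have $0=G_0\le G_1\le\dots\le G_n$.

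Let $k$ be the number of earlier campaigns that were declared *missed*.

*Case I: $G_n<\varepsilon2^{-k-1}$.* Make every period of the campaign genuine, and declare the campaign missed. The probability that $\tau$ lies in it is $G_n$. Moreover,
$$\mathrm{FB}_{s_n}\ge w(s_n-s_0)\ge w(1-1/\Lambda)s_n=\gamma_1s_n. \tag{8}$$

*Case II: $G_n\ge\varepsilon2^{-k-1}$.* Let $i\ge1$ be the least index with $G_i\ge\rho^{i-n}G_n$. Then $G_{i-1}<G_i/\rho$. Make $(s_0,s_{i-1}]$ genuine, $(s_{i-1},s_i]$ false, and the rest of the campaign idle.

The probability that $\tau$ lies in this campaign is $G_{i-1}$. With probability at least $\Delta=G_i-G_{i-1}$, the DM buys in one of its false periods before $\tau$. Here
$$\Delta\ge(\rho-1)G_{i-1}\qquad\text{and}\qquad\Delta\ge(1-1/\rho)\rho^{-n}\varepsilon2^{-k-1}. \tag{9}$$

**The advisor is $f$-conservative.** Since $f$ is nondecreasing, it suffices to check (1) at a false period $t$, in a stage with horizon $H$. Earlier stages contain at most $H'\le\chi ht$ false periods. Earlier campaigns of the same stage contain at most $2\Lambda ht(\nu^{-1}+\nu^{-2}+\cdots)\le\chi ht$. The current campaign contains at most $ht$. Total overconfidence is thus at most
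$$(w+\sigma)(1+2\chi)ht=\frac{c_1t}{\ln\ln H},$$
which is at most $f(t)$ by (6).

**The DM's performance.** By (5), the numbers $\Delta$ of all Case II campaigns add up to at most $m/\sigma$. This has two consequences.

First, infinitely many campaigns are missed. Otherwise $k$ is eventually constant and every late campaign is in Case II. By (7) and (9), the numbers $\Delta$ of a single late stage then add up to at least $(\ln H)^{1-\kappa-o(1)}$, which is unbounded. So, by (8), $\mathrm{FB}_t\ge\gamma_1t$ for infinitely many $t$.

Second, summing over all campaigns and using (9),
$$\Pr[\tau<\infty]\le\varepsilon+\frac{m}{\sigma(\rho-1)}. \tag{10}$$
On the event $\tau=\infty$, the DM's total payoff converges almost surely, and so it is bounded.

It remains to choose the parameters. If $c=\infty$, then (4) allows any $\rho$, and the right side of (10) can be made arbitrarily small. If $1<\lambda<\infty$, take $\sigma=\alpha w/(1+\lambda)$ and $\rho=e^{\lambda-1}$. Then (4) holds, because $\lambda w/(w+\sigma)\ge\lambda-\alpha$. The right side of (10) is below $1-\delta$ for small $\varepsilon$ whenever $m<(1-\delta)\sigma(\rho-1)$. We have proved the following.

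**Theorem 3.4** *Let $f$ be an allowance, and let $D'$ use a realized budget of $m$. Suppose that $c=\infty$, or that $1<\lambda<\infty$ and*
$$m<(1-\delta)\,\alpha w\,\frac{e^{\lambda-1}-1}{1+\lambda}.$$
*Then there are a process of Nature, a truthful $f$-conservative advisor and a number $\gamma_1>\gamma$ such that:*

- *$\mathrm{FB}_t$ is deterministic and is at least $\gamma_1t$ for infinitely many $t$;*
- *with probability greater than $\delta$, the DM's total payoff remains bounded forever.*

At all large $t$ with $\mathrm{FB}_t\ge\gamma_1t$, we then have $\Pr[p^{DM,t}\le\mathrm{FB}_t-\gamma t]>\delta$. So $D'$ does not achieve a $(\gamma,\delta)$-approximation, even if $C$ may depend on Nature and the advisor.

Let $m^*$ be the infimum of the budgets with which a $(\gamma,\delta)$-approximation can be achieved against truthful $f$-conservative advisors. Theorems 3.1 and 3.4 together answer our question.

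**Corollary 3.5** *For every allowance $f$, every $\gamma\in(0,w)$ and every $\delta\in(0,1)$, the budget $m^*$ is finite if and only if $f(t)=O(t/\ln\ln t)$. With $\gamma$, $\delta$, $u$ and $\alpha$ fixed,*
$$\ln m^*=\frac{c}{\Gamma(\gamma)}+O(\ln c)\qquad\text{as }c\to\infty.$$

## 4 Concluding comments

**Deterministic strategies.** If $f$ is unbounded, no deterministic strategy with a fixed budget $m$ achieves the approximation. This applies in particular to the strategy of GS.

To see this, choose $t_0$ with $f(t_0)\ge(a+b)m/(\alpha b)$. Up to $t_0$, let the advisor believe $\pi_0$, and let Nature pick a state in which his recommended bet pays at most $0$. Afterwards, let the advisor be sure of $r^*$. Nature picks a state in which $z^*$ pays at most $0$ if the DM is about to buy, and picks $r^*$ otherwise. As the strategy is deterministic, this defines a fixed sequence of states.

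The DM buys at most $m/(\alpha b)$ times after $t_0$, so the advisor is $f$-conservative. But $p^{DM,t}\le0$ for all $t$, while $\mathrm{FB}_t/t\to w$.

**Learning on the job.** GS motivate conservativeness by an advisor who has done his learning before he is hired. Theorem 3.1 also covers advisors who are still learning. Let $\mathrm{KL}_t$ be the relative entropy of Nature's law of $r^t$ with respect to the advisor's law. Suppose that, for a known constant $A$,
$$\mathrm{KL}_t\le \frac{At}{(1+\ln t)^2}\quad\text{for all }t .$$
This is a weak requirement. A Bayesian with a uniform prior on the bias of an i.i.d. coin, for example, has $\mathrm{KL}_t\le\ln(t+1)$.

Pinsker's inequality and the chain rule give $E\sum_{j\le t}\omega_j^2\le(a+b)^2\mathrm{KL}_t/2$. Take the allowance $f(t)=A't/(1+\ln t)^{1/4}$, which has $c=0$. By the Cauchy–Schwarz and Markov inequalities, for $k\ge0$,
$$\Pr\Big[\sum_{j\le2^{k+1}}\omega_j>f(2^k)\Big]\le\frac{2A(a+b)^2}{A'^2(1+k\ln2)^{3/2}} .$$
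These bounds are summable, so for large $A'$ condition (1) fails with probability at most $\delta/2$. Applying Theorem 3.1 with $\delta/2$, we obtain a $(\gamma,\delta)$-approximation against all such truthful advisors with a budget of $B\ln(8/\delta)/(\gamma(w-\gamma))$. The constant $A$ affects only $C$, not the budget.

**A per-period tolerance.** GS allow an overestimate of $\zeta$ in every period. Suppose we count only the excess $(v_t-\mu_t-\zeta)^+$ toward (1), where $0\le\zeta<\gamma$. This enlarges the class of advisors, so Theorem 3.4 still applies.

The proof of Theorem 3.1 applies with $w_t$, $w$ and $\gamma$ each reduced by $\zeta$. The only change is that now $\mathrm{FB}_t\le\sum_{j\le t}w_j^++\zeta t$. The threshold is therefore again $t/\ln\ln t$. So errors of linear total size are harmless if they are spread evenly, while errors that may be concentrated must be smaller by a factor of $\ln\ln t$.

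**Other contracts and actions.** Suppose every bet has expected payoff at most $-\sigma<0$ under $\pi_0$. Then the impossibility for $c=\infty$ holds under any scheme of nonnegative payments to the advisor, even if the DM may place any bet with or without advice. We need only that he learns nothing about the state when he does not bet. In Section 3.2, use $\mathbf N_t=\pi_0$ in false periods, replace $w+\sigma$ by $a+b$, and count bets instead of purchases.

**What remains open.** Our bounds on $m^*$ differ by a factor of order $\lambda^3$ for fixed $\gamma$ and $\delta$. We have not tried to optimize $C$, which is very large in our proof. It would be useful to know how the least budget trades off against the length of this initial phase.

## 5 Appendix

### 5.1 Preliminaries

We use two standard inequalities.

- *Azuma–Hoeffding, maximal form.* If a martingale $(M_s)$ starts at $0$ and has increments bounded by $a+b$ in absolute value, then $\Pr[\max_{s\le t}|M_s|>x]\le2e^{-x^2/(2t(a+b)^2)}$.
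- *Ville.* A nonnegative supermartingale that starts at $1$ ever reaches $e^L$ with probability at most $e^{-L}$.

Throughout the appendix the advisor is truthful and the DM never quits. Every requirement that $T$ be large depends only on $f,\gamma,\delta,a,b$ and $\alpha$. Sums of $w_j$, $Y_j$ and $q_j$ range over offers only. For a set $I$ of offers, write $W(I)=\sum_{j\in I}w_j$.

Define
$$F(t)=\frac{(1+\lambda)\Gamma(\gamma)\,t}{\ln\ln t}.$$
For $t\ge T$, $F(t)$ is increasing and $F(t)/t$ is decreasing. Also,
$$\limsup_{t\to\infty} \frac{f(t)}{F(t)}=\frac{\lambda}{1+\lambda}=1-4\eta. \tag{11}$$

The derivative of $\Gamma$ is at most $w/(w-\gamma)$ on $[0,\gamma]$. Hence $\Gamma(\gamma_0)\ge\Gamma(\gamma)-\eta\gamma\ge(1-\eta)\Gamma(\gamma)$. Writing $\theta=(1+3\eta)/\Gamma(\gamma_0)$, we get
$$\theta(1+\lambda)\Gamma(\gamma)\le(1+\lambda)\frac{1+3\eta}{1-\eta}=1+\lambda+\frac1{1-\eta}\le\lambda+\frac73. \tag{12}$$

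Let $\xi_j=u(z_j,r_j)-\mu_j$ if $j$ is an offer, and $\xi_j=0$ otherwise. Both $\sum_j\xi_j$ and $\sum_jd_j\xi_j$ are martingales. By Azuma–Hoeffding and a union bound over $t$, for large $T$ each of the following fails with probability at most $\delta/8$:
$$\max_{s\le t}\Big|\sum_{j\le s}\xi_j\Big|\le t^{2/3}\quad\text{for all }t\ge T, \tag{13}$$
$$\Big|\sum_{j\le t}d_j\xi_j\Big|\le t^{2/3}\quad\text{for all }t\ge T. \tag{14}$$

Call an infinite sequence of states *regular* if it satisfies (1) and (13). The sequence of states determines the offers and the numbers $w_j$, $Y_j$ and $q_j$. Conditional on it, the alarms are independent, with probabilities $q_j$.

At an offer we have $w_j-X_j=(v_j-\mu_j)-\xi_j\le\omega_j-\xi_j$. So on a regular sequence, for every $t\ge T$ and every set $I$ of consecutive offers no later than $t$,
$$\sum_{j\in I}Y_j\ge(1-\eta)W(I)-f(t)-2t^{2/3}. \tag{15}$$

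### 5.2 Good times to start a trial

Fix a regular sequence. A *run from $s$* is a finite set of consecutive offers whose first element is $s$. Its sum is the sum of its $Y_j$.

- An offer $s$ is *good* if every run from $s$ with at most $\lceil\sqrt s\rceil$ elements has a nonnegative sum.
- An offer $s\le t$ is *$t$-safe* if every run from $s$ that ends by period $t$ has a nonnegative sum.

**Lemma 5.1** *Let $t\ge T$, and let $I$ be a set of consecutive offers no later than $t$.*

*(i) If $W(I)\ge F(t)$, then $I$ contains at least $2\eta F(t)/b$ good offers.*

*(ii) If $W(I)\ge\beta t-w$, then $I$ contains at least $\beta t/(2b)$ offers that are $t$-safe.*

*Proof.* For (i), cover $I$ by blocks from left to right. Let $s$ be the first offer not yet covered. If $s$ is good, the next block is $\{s\}$, whose sum is at most $b$. Otherwise the next block is a run from $s$ with a negative sum and at most $\lceil\sqrt t\rceil$ elements.

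Only the last block can extend beyond $I$, and its part inside $I$ has sum at most $b\lceil\sqrt t\rceil$. So if $I$ contains $g$ good offers, (15) gives
$$bg+b\lceil\sqrt t\rceil\ge(1-\eta)F(t)-f(t)-2t^{2/3}.$$
By (11), the right side is at least $(3\eta-o(1))F(t)$. This proves (i) for large $T$.

For (ii), cover $I$ in the same way, using singletons for $t$-safe offers and, for the others, negative runs that end by $t$. The union of the blocks is a set of consecutive offers that contains $I$ and ends by $t$. Apply (15) to this union. If $I$ contains $g$ offers that are $t$-safe, then
$$bg\ge\tfrac34(\beta t-w)-f(t)-2t^{2/3}\ge\beta t/2$$
for large $T$. ∎

The next lemma is the heart of the argument. However the advisor's errors are placed, a fixed share of the alarm probability falls on good offers. Let $Q_t=\sum_{j\le t}q_j$, and let $Q_t^{g}$ be the same sum restricted to good offers.

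**Lemma 5.2** *For every $t$, $Q_t\le1+KQ^g_t$.*

*Proof.* Define $x_0>0$ by $\phi(x_0)=-1-\eta$. Call an offer $t$ *low* if $S_t\le x_0t$, and *high* otherwise. The low offers contribute at most $\sum_{t\ge T}t^{-1}(\ln t)^{-1-\eta}$, which is at most $1$ for large $T$. We charge the contribution of each high offer to good offers that precede or equal it.

*Step 1: windows.* For a high offer $t$, let
$$J(t)=\{\text{offers }s\le t:\ S_t-S_s<F(t)\}.$$
For large $T$ we have $F(t)\le x_0t/2<S_t$. Hence $W(J(t))\ge F(t)$, and by Lemma 5.1(i), $J(t)$ contains at least $2\eta F(t)/b$ good offers. Every $s\in J(t)$ satisfies $ws\ge S_s>x_0t/2$.

*Step 2: the alarm probability grows slowly within a window.* Let $s\in J(t)$ and $U=S_t-S_s$. Since $U\le w(t-s)$,
$$1-\frac{S_s}{ws}\le1-\frac{S_s}{wt-U}=\frac{1-S_t/(wt)}{1-U/(wt)}.$$
Taking logarithms gives $\Gamma(S_t/t)-\Gamma(S_s/s)\le\Gamma(U/t)\le\Gamma(F(t)/t)$. The bound is preserved when both arguments on the left are truncated at $\gamma_0$. So
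$$\phi(S_t/t)-\phi(S_s/s)\le\theta\,\Gamma(F(t)/t).$$

Since $\phi\le\eta$, it follows that
$$\frac{tq_t}{sq_s}\le\exp\Big(\theta\,\Gamma(F(t)/t)\ln\ln t\Big)\Big(\frac{\ln t}{\ln s}\Big)^{\eta}.$$
As $t\to\infty$, the exponent tends to $\theta(1+\lambda)\Gamma(\gamma)$, which is at most $\lambda+7/3$ by (12). The last factor tends to $1$ uniformly, because $s>x_0t/(2w)$. For large $T$ we conclude that
$$q_t\le e^{\lambda+3}\,\frac st\,q_s\le e^{\lambda+3}\,\frac{F(s)}{F(t)}\,q_s .$$
Averaging over the good offers in $J(t)$ gives
$$q_t\le\frac{be^{\lambda+3}}{2\eta}\sum_{s\in J(t)\text{ good}}q_s\,\frac{F(s)}{F(t)^2}. \tag{16}$$

*Step 3: no good offer is charged too much.* Fix $s$. Suppose $t$ is the $i$-th offer after $s$, where $i\ge0$, and $s\in J(t)$. Then $F(t)>S_t-S_s\ge i\beta$, and also $F(t)\ge F(s)$. Therefore, for large $T$,
$$\sum_{t:\,s\in J(t)}\frac{F(s)}{F(t)^2}\le\sum_{i\ge0}\frac{F(s)}{\max\{F(s),i\beta\}^2}\le\frac1{F(s)}+\frac2\beta\le\frac3\beta .$$
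Summing (16) over the high offers up to any given period proves the lemma. ∎

### 5.3 Proof of Lemma 3.2

**Part (a).** Condition on a regular sequence of states. Let $n_t$ be the number of alarms up to period $t$, and let $g_t$ be the number of those that ring at good offers.

For a Bernoulli variable $\mathcal B$ with mean $q$, we have $E2^{\mathcal B}\le e^q$ and $E2^{-\mathcal B}\le e^{-q/2}$. So $2^{n_t}e^{-Q_t}$ and $2^{-g_t}e^{Q^g_t/2}$ are supermartingales. By Ville's inequality, except with probability $2e^{-L}=\delta/2$,
$$n_t\le2(Q_t+L)\quad\text{and}\quad Q_t^g\le2(g_t+L)\qquad\text{for all }t .$$
Assume this event. By Lemma 5.2, and since $K,L\ge1$,
$$n_t\le8K(g_t+L). \tag{17}$$
Since $Q_t\le\sum_{j=T}^t(\ln j)^\eta/j\le(\ln t)^2$, we also have
$$g_t\le n_t\le2(\ln t)^2+2L. \tag{18}$$

A trial that is still in progress has earned a nonnegative amount. A trial that ended with its $k$-th purchase has earned at least $\eta\beta(k-1)-\ell$, because the sum of $Y_j$ over its first $k-1$ purchases is nonnegative. It therefore suffices to prove (a) at a period $t$ in which a trial ends. At most $n_t$ trials have taken place by then.

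*Case I: $g_t=0$.* By (17), $p^{DM,t}\ge-\ell n_t\ge-8KL\ell$.

*Case II: $g_t>0$.* Let $s\le t$ be the last good offer at which an alarm rang, so that $g_t=g_s$. The DM bought at $s$, either in a new trial or in one already in progress. In both cases the trial's sum of $Y_j$ was nonnegative just before $s$.

Since $s$ is good, this trial cannot end at any of the first $\lceil\sqrt s\rceil$ offers from $s$ on. It has ended by period $t$, so it earned at least $\eta\beta\sqrt s-\ell$. By (17) and (18),
$$p^{DM,t}\ge\eta\beta\sqrt s-\ell n_t\ge\eta\beta\sqrt s-16K\ell\big((\ln s)^2+L\big)-8KL\ell .$$
As $s\ge T$, and $K$ and $L$ do not depend on $T$, this is at least $-8KL\ell$ for large $T$.

**Part (b).** There are no purchases before $T$. For $t\ge T$, conditions (1) and (14) give
$$\sum_{j\le t}d_j(w_j-X_j)\le f(t)+t^{2/3},$$
which is at most $\beta t$ for large $T$.

**Part (c).** Condition again on a regular sequence. The quantity $S_t-P_t$ is the claimed value of the offers that the DM did not buy. It is nondecreasing in $t$, and it is zero before $T$. We first show that, for each fixed $t\ge T$,
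$$\Pr\big[S_t-P_t>(\gamma_0+\beta)t\big]\le\exp\Big(-\frac{\beta(\ln t)^\eta}{2b}\Big). \tag{19}$$

This is immediate if $S_t\le(\gamma_0+\beta)t$. Otherwise, let $I$ consist of the offers $j$ with $\gamma_0t\le S_j\le(\gamma_0+\beta)t$. These are consecutive and precede $t$, and $W(I)\ge\beta t-w$. By Lemma 5.1(ii), at least $\beta t/(2b)$ of them are $t$-safe.

Each $j\in I$ has $S_j/j\ge\gamma_0$, so $q_j=(\ln j)^\eta/j\ge(\ln t)^\eta/t$. The right side of (19) thus bounds the probability that no alarm rings at a $t$-safe offer of $I$. If an alarm does ring at such an offer $s$, the DM buys every offer from $s$ through $t$. In that case $S_t-P_t\le S_s\le(\gamma_0+\beta)t$. This proves (19).

Now let $t_0=T$ and $t_{k+1}=\lfloor(1+\beta/\gamma)t_k\rfloor$. For large $T$ we have $t_k\ge T(1+\beta/(2\gamma))^k$. The bounds (19) at the periods $t_k$ are then summable, and their sum tends to $0$ as $T\to\infty$. Take $T$ so large that the sum is at most $\delta/8$. Outside the corresponding event, for $t_k\le t\le t_{k+1}$,
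$$S_t-P_t\le(\gamma_0+\beta)t_{k+1}\le(\gamma_0+2\beta)t=(\gamma-3\beta)t .$$

We have excluded the failures of (13) and (14), and one further event in each of parts (a) and (c). Their total probability is at most $\delta/8+\delta/8+\delta/2+\delta/8<\delta$. This completes the proof. ∎
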